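# Consistent Online Augmentation for Root Pairwise Comparison: Two Labels per Noisy Feedback after a Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

Root pairwise comparison, the best-performing method in SeqRank, compares each new trajectory segment with the current winner and adds every label that follows by transitivity. With a deterministic teacher it yields about two labels per feedback. We ask how many labels it can safely yield when the teacher follows the Bradley–Terry model used in its own loss. A session of $N$ feedbacks then yields $\Theta(N)$ labels per feedback, but training on all of them is inconsistent for every $N\ge3$. In a well-specified linear example with an almost perfect teacher and long sessions, the learned reward reverses almost every pair. We then study all online rules that select implied labels using the answers received so far. If a consistent rule leaves the first $C\log N$ segments out of its long-range labels, its optimal feedback efficiency is $2-\alpha+O(1/N)$. Here $\alpha$ is the long-run rate at which the winner changes, and $C$ depends on the reward range. The formula fails for any fixed burn-in length. Without a burn-in, a consistent rule must still discard all but a polynomially small fraction of the labels whenever a positive fraction of segments always lose to the rest.

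## 1 Introduction

Human comparisons are the expensive part of reinforcement learning from human feedback (RLHF). Hwang et al. [1] lower this cost by chaining comparisons and training on their transitive closure. They measure the gain by *feedback efficiency*, the expected number of training labels per answer. Their root pairwise comparison keeps the winner of each comparison as the next defender, and its efficiency tends to 2.

That calculation assumes a deterministic teacher. The reward model, however, is fitted with the Bradley–Terry loss, and the method is intended for people. Under Bradley–Terry answers it appears to improve dramatically. The winner is replaced at a constant rate, and each new winner is placed above all earlier segments. Efficiency therefore grows linearly with the session length.

In this paper, we ask how much of this gain is usable. Our requirement is that the true reward minimize the expected training loss. Implied labels do not violate this requirement by themselves: on a comparison tree fixed in advance, all of them can be kept. The difficulty comes from choosing the defender by its wins.

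The key idea is to test a selection rule on segments whose rewards lie at widely separated levels. This turns consistency into an identity between two sums of nonnegative terms. The identity shows that long-range labels must be balanced by other labels, which usually have to reach back to the start of the session.

The main contributions are as follows:

- We prove necessary conditions on every consistent rule that selects labels online from past answers. After a logarithmic burn-in, they determine the optimal efficiency, $2-\alpha+O(1/N)$, and a simple rule attains it.
- Without a burn-in, we prove a sublinear bound on instances that contain segments that always lose to the rest.
- We identify the reward learned from the full transitive closure in long sessions, and construct a linear example in which it misorders almost all pairs.

## 2 Related Work

**Transitive Augmentation in RLHF.** SeqRank [1] introduces feedback efficiency and the two comparison methods studied here. LiRE [2] builds a sorted list of $M$ segments by binary insertion and obtains efficiency of order $M/\log M$. Both derive their counts under transitivity and examine imperfect teachers experimentally. Neither count takes the consistency of the resulting estimator into account.

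**Consistency of Pairwise Losses.** The closest theoretical work concerns *rank breaking*. Azari Soufiani et al. [3] characterize which pairs can be extracted from a Plackett–Luce ranking without losing consistency, and Khetan and Oh [4] analyze consistent breaking of partial orders. Their observations come from one latent ranking. Ours come from separate noisy comparisons on a tree that the answers themselves determine. Pukdee et al. [5, 6] study the target of the Bradley–Terry loss for general preference data and for best-of-$N$ data. Our limiting loss has the form they consider in which winner and loser are independent.

We use three known ideas. The ratio of the probabilities of the two orientations of a path is given by Luce's product rule [7]. The sequence of winners is Barker's Markov chain [8], as observed for human choices by Sanborn and Griffiths [9]. Directed paths in tournaments are bounded by Sah, Sawhney and Zhao [10]. To our knowledge, no earlier work bounds the number of labels that can be consistently extracted from root pairwise comparison.

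## 3 Learning the Reward Function from Noisy Preferences

An *instance* consists of a finite set of segments, a distribution $\mu$ with full support, and a real reward $r$. Write $w=e^r$ and $p(u,v)=u/(u+v)$. We make two assumptions.

**(Sampling)** A session draws $M=N+1$ independent segments $X_1,\dots,X_M$ from $\mu$. We refer to them by index and write $w_i=w(X_i)$.

**(Bradley–Terry feedback)** For $n=2,\dots,M$, segment $n$ is compared with an earlier *defender* $d$. Given the segments and previous answers, $n$ wins with probability $p(w_n,w_d)$. We set $b_n=1$ if it wins and $b_n=0$ otherwise.

Draw an arc from each winner to the corresponding loser. The arcs form an oriented tree, so the answers never contradict each other. A label $i\succ j$ is *implied* if there is a directed path from $i$ to $j$. The $N$ direct labels are always stored, and *full augmentation* stores all implied labels. With $\ell(u)=\ln(1+e^{-u})$, the expected loss of a reward model $f$ and the feedback efficiency are

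$$L_N(f)=\mathbb E\sum_{\text{stored } i\succ j}\ell\big(f(X_i)-f(X_j)\big),\qquad \eta_N=\frac{\mathbb E[\text{number of stored labels}]}{N}.$$

**Definition 1.** *A method is **consistent** if, on every instance, $r$ minimizes $L_N$ over all $f$.*

Every $f$ is linear in one-hot features. Definition 1 is therefore the same as requiring the true parameter to minimize the expected loss in every well-specified linear model. The average training loss over independent sessions converges to $L_N$, so collecting more sessions does not repair an inconsistent method.

## 4 Limits of SeqRank

For a given instance, let $X,X'$ be independent draws from $\mu$, and define

$$\rho=\max_{x,y}p(w(x),w(y))<1,\qquad \alpha=\frac{1}{\mathbb E\,w(X)}\,\mathbb E\frac{w(X)w(X')}{w(X)+w(X')}\in\Big(0,\frac12\Big].$$

All proofs are in the supplementary material below.

### 4.1 Feedback Efficiency of Consistent Augmentation

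**Sequential Pairwise Comparison.** Here the defender of $n$ is $n-1$. Known facts settle this case.

**Proposition 1.** *Full augmentation is consistent on any comparison tree fixed in advance. For sequential pairwise comparison, $\eta_N$ converges to a limit in $[2(e-2),2]$.*

**Root Pairwise Comparison.** Here the defender is the current *root*. Segment 1 is the first root, and $n$ becomes the root when $b_n=1$. Such a win implies $n\succ j$ for every $j<n$. A loss implies only the direct label.

**Definition 2.** *A **pattern** of order $n$ is a tuple $\tau=(b_2,\dots,b_n;j)$, where $b_n=1$ and $j<n$ is not the defender $d$ of $n$. A **rule** assigns a number $a(\tau)\in[0,1]$ to each pattern. When those answers occur, it stores $n\succ j$ with probability $a(\tau)$. It **uses** $\tau$ if $a(\tau)>0$.*

A rule may depend on $N$ and on the entire history of answers. It does not see features or later answers.

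We distinguish three kinds of pattern. A pattern is *veteran* if $j$ has won a comparison. Otherwise, let $c$ be the segment that beat $j$. The pattern is *short* if $c=d$ and *long* if $c\ne d$. In a long pattern, let $c'$ be the segment that beat $c$. The label then follows from the path

$$n\to d\to\cdots\to c'\to c\to j,\qquad j<c'\le d,$$

and $d$ has won exactly $n-d$ comparisons.

**Theorem 1.** *Every rule that uses only short patterns is consistent. Conversely, every consistent rule has the following properties.*

1. *It uses no veteran pattern.*
2. *If it uses long patterns of order $n$, then, with both minima taken over those patterns,*
$$\min\,(n-d)=\min\,(c'-2).$$

**Corollary 1.1.** *Root pairwise comparison with full augmentation is consistent if and only if $N\le2$. A rule that uses only patterns with $j>n/2$ is consistent if and only if all the patterns it uses are short.*

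We say that a rule has *burn-in* $J$ if it uses no long pattern with $j\le J$. By Theorem 1, a consistent rule with burn-in $J$ can store a long label only after a winning streak of length at least $J$. Such streaks are rare, which gives our main bound.

**Theorem 2.** *On every instance, every consistent rule with burn-in $J\ge1$ satisfies*

$$\eta_N\le 2-\alpha+N\rho^{J-1}+O(1/N).$$

*The rule that stores exactly the direct and short labels is consistent and has $\eta_N=2-\alpha+O(1/N)$. Hence this is the optimal efficiency among consistent rules with burn-in $J$ whenever $J\ge1+2\ln N/\ln(1/\rho)$. The implicit constants depend only on $\rho$.*

The supremum of $2-\alpha$ over instances is 2. Indeed, $\alpha\to1/(2Q)$ for $Q$ equally likely segments as their reward gaps grow.

**Rules without a Burn-In.** We now also allow *failed* segments, which have weight 0 and lose to every other kind of segment. We set $p(0,0)=1/2$, and $p(u,0)=1$, $p(0,u)=0$ for $u>0$. Consistency is still required only on the instances of Section 3.

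**Theorem 3.** *Suppose that failed segments have probability $t\in(0,1)$ and all other weights lie in $[1,K]$. Put $\rho_0=1-(1-t)/(1+K)$ and $\gamma=1-\ln\rho_0/\ln t\in(0,1)$. Full augmentation has $\eta_N=\Theta(N)$, whereas every consistent rule has $\eta_N=O(N^\gamma)$. The constants depend only on $t$ and $K$.*

| Method | Efficiency as $N\to\infty$ | Consistent |
|---|---|---|
| Independent pairs | $1$ | yes |
| Sequential, full augmentation | between $2(e-2)$ and $2$ | yes |
| Root, full augmentation | $\alpha N/2+O(1)$ | no |
| Root, best consistent rule with logarithmic burn-in | $2-\alpha$ | yes |

**Table 1: Comparison methods under Bradley–Terry feedback.**

### 4.2 Convergence of the Reward Model

Let $B(x)=\mathbb E\,p(w(x),w(X))$ be the probability that $x$ beats a fresh segment.

**Theorem 4.** *On every instance, root pairwise comparison with full augmentation has $\eta_N=\alpha N/2+O(1)$. As $N\to\infty$, the minimizer of $L_N$ converges, up to an additive constant, to*

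$$f_\infty(x)=r(x)+\ln\big(1-B(x)\big).$$

Full augmentation thus penalizes a segment for having a high win rate. The proof shows that $f_\infty$ orders segments correctly but distorts their reward differences. In a linear model, this distortion can also change the order.

## 5 Examples

**A Nearly Perfect Teacher and a Reversed Reward.**

**Theorem 5.** *For every $\delta\in(0,1)$, there is an instance with features $\phi(x)\in\mathbb R^3$ and reward $r=\theta^{*\mathsf T}\phi$ such that:*

1. *Whatever the defender, an answer favors a segment of strictly lower reward with probability at most $\delta$.*
2. *For all sufficiently large $N$, the linear minimizer of $L_N$ under fully augmented root pairwise comparison strictly reverses the true order of two independent segments with probability at least $1-\delta$.*

With the same answers, the rule of Theorem 2 has $\theta^*$ as its minimizer.

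**The Burn-In Must Grow.** The next example shows that Theorem 2 needs its hypothesis.

**Proposition 2.** *For each fixed $J\ge0$, there is a consistent rule with burn-in $J$ whose efficiency on constant rewards tends to $\frac32+\frac23\,4^{-J}$. On this instance $2-\alpha=\frac32$. For $J=0$ the limit is $13/6$.*

## 6 Conclusion

Under Bradley–Terry noise, root pairwise comparison implies a quadratic number of labels. After a logarithmic burn-in, a consistent online rule can asymptotically keep at most $2-\alpha$ per feedback. An optimal rule is easy to implement: when the root loses, place the new root above it and above those of its victims that never won.

**Limitations.** We have not determined the optimal efficiency without a burn-in, or whether it is always bounded. Our bounds do not cover rules that use features or later answers, and they concern the number of labels rather than their statistical information. They are also specific to the defender strategy: a permanent defender gives linear efficiency and is consistent by Proposition 1. The example in Theorem 5 needs long sessions and does not predict the size of the bias in the experiments of [1].

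## Supplementary Material

We repeatedly use the following fact, valid for $u,v>0$:

$$x\mapsto u\,\ell(x)+v\,\ell(-x)\quad\text{is uniquely minimized at }x=\ln(u/v).\tag{1}$$

### A Proof of Proposition 1

Fix the segments and consider the tree path between $i$ and $j$. Let $S$ be the product of its interior weights divided by the product of $w_u+w_v$ over its edges. The labels $i\succ j$ and $j\succ i$ have probabilities $w_iS$ and $w_jS$. By (1), $r$ minimizes the contribution of each pair.

For sequential comparison, let $q_k=\mathbb E\prod_{i=1}^kp(w_i,w_{i+1})$. Counting paths gives

$$\eta_N=\frac2N\sum_{k=1}^N(N-k+1)q_k\longrightarrow2\sum_{k\ge1}q_k.$$

Every tournament has a directed Hamilton path, so exchangeability gives $q_k\ge1/(k+1)!$. Theorem 2 of [10] states that $\int\prod_{i=1}^kF(x_{i-1},x_i)\,dx\le2^{-k}$ for measurable $F:[0,1]^2\to[0,1]$ with $F(x,y)+F(y,x)\le1$. Thus $q_k\le2^{-k}$, and summing proves the claim. ∎

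For a deterministic teacher without ties, $q_k=1/(k+1)!$, so the limit is $2(e-2)\approx1.437$. This slightly corrects the value $1.392$ in [1]. For example, at $M=4$ the expected count is $3+\frac23+\frac1{12}=\frac{15}4$, while the recurrence in [1] gives $\frac{67}{18}$.

### B Proof of Theorem 1

For a pattern $\tau$ of order $n$, let $G_\tau$ be its comparison tree on $\{1,\dots,n\}$ with the extra arc $j\to n$. This graph has one directed cycle, and every vertex is reachable from both $j$ and $n$. Put

$$\Pi_\tau=\prod_{u\to v\text{ in }G_\tau}p(w_u,w_v).$$

Reversing the cycle leaves $\Pi_\tau$ unchanged, because each cycle weight appears once in the numerator of the cycle's factors in either direction.

For $z>0$ and a finitely supported nonnegative measure $\lambda$ on $[0,\infty)$, define

$$D_\tau(z;\lambda)=\int\Pi_\tau|_{w_n=z}\,d\lambda^{n-1}-\int\Pi_\tau|_{w_j=z}\,d\lambda^{n-1}.$$

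In each integral, we call the vertex fixed at $z$ the *marked* vertex.

**Lemma 1.** *A rule is consistent if and only if, for every $n\le M$, $z$ and $\lambda$,*

$$\sum_{\tau\text{ of order }n}a(\tau)D_\tau(z;\lambda)=0.\tag{2}$$

*Proof.* Since $L_N$ is convex, $r$ minimizes it exactly when the gradient at $r$ vanishes. Direct labels contribute zero, by (1) conditional on the two compared segments. Also, $\ell'(r(X_n)-r(X_j))=-p(w_j,w_n)$. If $\lambda$ is the law of $w(X)$, it follows that

$$\frac{\partial L_N}{\partial f(x)}(r)=-\mu(x)\sum_\tau a(\tau)D_\tau(w(x);\lambda).$$

Thus (2) is sufficient.

Conversely, consistency gives $\sum_\tau a(\tau)D_\tau(z;\lambda)=0$ for every finitely supported probability $\lambda$ on $(0,\infty)$ and every $z$ in its support. Adding a vanishing mass at $z$ extends this to all $z>0$.

Apply this equation to $s\lambda+(1-s)\delta_y$, where $s\in(0,1)$, and let $y\to\infty$. Every vertex is reachable from the marked one. An assignment that uses weight $y$ therefore contains an arc from a bounded weight to $y$, and its contribution vanishes. We obtain

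$$\sum_ns^{n-1}\sum_{\tau\text{ of order }n}a(\tau)D_\tau(z;\lambda)=0.$$

Comparing coefficients gives (2). Homogeneity removes the normalization of $\lambda$, and sending one atom to zero allows mass at 0. ∎

**Short patterns.** The cycle is $n\to d\to j\to n$, and no other arc meets $j$ or $n$. Hence $\Pi_\tau$ is symmetric in $w_j,w_n$, and $D_\tau=0$. This proves the first assertion of Theorem 1.

**Veteran patterns.** Take $\lambda=\delta_1$ and $z=1/3$, so that $p(z,1)=1/4$. The graph $G_\tau$ has $n$ arcs. Vertex $n$ has one incoming and one outgoing arc. Vertex $j$ has one incoming and $1+h$ outgoing arcs, where $h$ is its number of wins. Therefore

$$D_\tau(1/3;\delta_1)=\tfrac34\,2^{-n}(1-2^{-h}).$$

Every term of (2) is nonnegative, so $a(\tau)=0$ whenever $h\ge1$. This proves property 1.

**Long patterns.** Write $\lambda=\nu+t\delta_0$, with $\nu$ supported on positive weights. For a long pattern, we use the following notation:

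- $d^-$ is the root that $d$ replaced.
- $\Pi_{[u,v]}$ is the product of $p$ over the comparison arcs with both ends in $\{u,\dots,v\}$.
- $\kappa$ is the number of comparison arcs with both ends in $\{1,\dots,c'-1\}\setminus\{c,j\}$.

Define

$$A_\tau=t^{\,n-d-1}\int\frac{\Pi_{[1,d-1]}}{w_{d^-}},\qquad A'_\tau=2^{-\kappa}\,t^{\,c'-3}\int\frac{\Pi_{[c',n]}}{w_n}.$$

Each integral runs over the vertices of its interval. Vertices on the cycle of $G_\tau$ are integrated against $\nu$, and the others against $\lambda$.

**Lemma 2.** *For a consistent rule and every $n$, with sums over the long patterns of order $n$,*

$$\sum_\tau a(\tau)A_\tau=\sum_\tau a(\tau)A'_\tau.\tag{3}$$

*Proof.* By the preceding two paragraphs, only long patterns contribute to (2). Apply (2) with marked weight $\varepsilon z$ and measure $\lambda+s\delta_\varepsilon$, and take the coefficient of $s^1$. In each resulting term, one unmarked vertex has weight $\varepsilon$; call it *special*. All other unmarked vertices are integrated against $\lambda$.

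If a cycle vertex has weight 0, some cycle arc goes from weight 0 to a positive weight, and the term vanishes. We may therefore integrate ordinary cycle vertices against $\nu$. The cycle has length at least four, and the marked vertex meets only its two cycle arcs.

Divide by $\varepsilon$ and let $\varepsilon\to0$. There are two cases.

*The special and marked vertices are not adjacent.* The two arcs at the marked vertex contribute $p(w_u,\varepsilon z)p(\varepsilon z,w_v)/\varepsilon\to z/w_v$. The other factors have limits independent of $z$. The term tends to a constant multiple of $z$.

*They are adjacent.* Write this part of the cycle as $u\to x\to y\to v$, where $\{w_x,w_y\}=\{\varepsilon z,\varepsilon\}$. Whichever of $x,y$ is marked,

$$\frac{p(w_u,w_x)\,p(w_x,w_y)\,p(w_y,w_v)}{\varepsilon}\longrightarrow\frac{z}{1+z}\cdot\frac1{w_v}.$$

The functions $z$ and $z/(1+z)$ are linearly independent, so the coefficients from the second case sum to zero. The pair $(x,y)$ can take three values.

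- The pair $(j,n)$ occurs once in each integral of $D_\tau$, with the same limit. These terms cancel.
- The pair $(n,d)$ occurs with a plus sign. Each leaf $d+1,\dots,n-1$ contributes $\int p(\varepsilon,\cdot)\,d\lambda\to t$. The coefficient is $A_\tau$.
- The pair $(c,j)$ occurs with a minus sign. The off-cycle descendants of $c$ are the $c'-3$ vertices in $\{1,\dots,c'-1\}\setminus\{c,j\}$. In the limit they must all have weight 0, and they contribute $2^{-\kappa}t^{c'-3}$. The coefficient is $A'_\tau$.

This proves (3). ∎

To prove property 2, take $\nu=\delta_1$. Then $A_\tau$ and $A'_\tau$ are polynomials in $t$ with nonnegative coefficients. Their defining integrals are positive at $t=0$, so their lowest degrees are exactly $n-d-1$ and $c'-3$. Comparing the lowest degrees in (3) finishes the proof of Theorem 1. ∎

*Proof of Corollary 1.1.* For $N\le2$, all patterns are short. For $N\ge3$, full augmentation uses the veteran pattern $(b_2,b_3,b_4;j)=(0,1,1;1)$. Finally, a long pattern with $j>n/2$ satisfies $n-d<n/2-1<c'-2$. Property 2 cannot hold for a nonempty family of such patterns. ∎

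### C Proofs of Theorems 2 and 4

The root's segment is a Markov chain. For $y\ne x$, it moves from $x$ to $y$ with probability $\mu(y)p(w(y),w(x))$. Detailed balance gives the stationary distribution $\pi\propto\mu w$. Every row of the transition matrix dominates $(1-\rho)\mu$. Hence, from any start, the total variation distance to $\pi$ after $k$ steps is at most $\rho^k$.

The probability that $y$ beats a stationary root is

$$g(y)=\sum_x\pi(x)p(w(y),w(x))=\frac{w(y)(1-B(y))}{\mathbb E\,w(X)}.\tag{4}$$

It increases strictly with $r(y)$, and $\mathbb E\,g(X)=\alpha$. Conditioning on the session up to time $j$ gives, for $j<n$ and $|\psi|\le1$,

$$\Big|\mathbb E[b_n\psi(X_n,X_j)]-\mathbb E[g(X)\psi(X,X')]\Big|\le2\rho^{\,n-1-j}.\tag{5}$$

In particular, $\mathbb P(b_n=1)=\alpha+O(\rho^n)$.

*Proof of Theorem 2.* A segment is the loser of a short label exactly when it never wins and the segment that beat it later loses. It then gives exactly one such label.

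The segments that never win are the loser of the first comparison and each $n\ge3$ with $b_n=0$. Their expected number is $(1-\alpha)N+O(1)$. We must remove those beaten by the final root. If that root has at least $k$ wins, the last $k-1$ answers are zero, an event of probability at most $\rho^{k-1}$. So we remove $O(1)$ segments in expectation. Direct and short labels together give efficiency $2-\alpha+O(1/N)$, and storing them is consistent by Theorem 1.

Now take any consistent rule with burn-in $J$. It uses no veteran pattern. Each long pattern it uses has $c'\ge J+2$, so property 2 gives $n-d\ge J$ for all of them. A long label at time $n$ therefore requires $b_{n-J+1}=\dots=b_{n-1}=0$, which has probability at most $\rho^{J-1}$. There are at most $N^2$ pairs $(n,j)$, so long labels add at most $N\rho^{J-1}$ to the efficiency. ∎

*Proof of Theorem 4.* Full augmentation stores $n\succ j$ for every $j<n$ with $b_n=1$, and at most $N$ other labels. Summing (5) shows that the expected count is $\alpha\binom M2+O(N)$ and that, for fixed $f$,

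$$\binom M2^{-1}L_N(f)\longrightarrow L_\infty(f):=\mathbb E\big[g(X)\,\ell(f(X)-f(X'))\big].\tag{6}$$

Pair the terms $(x,y)$ and $(y,x)$ and apply (1). The unique minimizer of $L_\infty$, modulo constants, is $\ln g$. By (4), this is $f_\infty$.

Finite convex functions on a Euclidean space that converge pointwise converge uniformly on compact sets. If the limit has a unique minimizer, their minimizers converge to it. Applying this fact modulo constants completes the proof. ∎

### D Proof of Theorem 3

Any root loses to a fresh challenger with probability at least $1-\rho_0$. Thus full augmentation has $\eta_N=\Theta(N)$. Note also that $t<\rho_0<1$.

Fix a consistent rule and an order $n$. Apply Lemma 2 with $\lambda=\nu+t\delta_0$ equal to the law of the weights. For a long pattern, let $E_\tau$ be the event that its answers occur, and put $m=n-d-1$.

**Lower bound on $A_\tau$.** In the comparison tree, $j$ is a leaf attached to $c$. When $w_c>0$, integrating its weight against $\lambda$ gives a factor at most 1. Integrating against $\nu$ gives at least $1-\rho_0$. The $m$ further wins of $d$ cost a factor at most $\rho_0^m$, and $w_{d^-}\le K$. Consequently,

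$$\mathbb P(E_\tau,\,w_c>0)\le\frac{\mathbb P(E_\tau,\,w_j>0)}{1-\rho_0}\le\frac{K}{1-\rho_0}\Big(\frac{\rho_0}{t}\Big)^mA_\tau.\tag{7}$$

**Upper bound on $A'_\tau$.** Let $E'_\tau\subseteq E_\tau$ be the event that, in addition, $c$ is the only segment of positive weight among $1,\dots,c'-1$. In its probability, $j$ contributes $t$. The vertex $c$, together with the arc $c'\to c$, contributes at least $1-\rho_0$. Since $1/w_n\le1$,

$$\mathbb P(E'_\tau)\ge t(1-\rho_0)A'_\tau.$$

Extend the segments to an infinite independent sequence, and let $T$ be the index of the second positive weight. On $E'_\tau$ we have $j<T$. The same holds almost surely on $E_\tau\cap\{w_c=0\}$. For fixed $j$, the events $E_\tau$ are disjoint. Both $\sum_\tau\mathbb P(E'_\tau)$ and $\sum_\tau\mathbb P(E_\tau,w_c=0)$ are therefore at most $\mathbb ET=2/(1-t)$. By (3), $\sum_\tau a(\tau)A_\tau=O(1)$.

**Counting labels.** Split the long patterns at a threshold $m_0$. For $m\le m_0$, use (7) and the preceding bounds. For $m>m_0$, the required winning streak has probability at most $\rho_0^{m_0}$ and yields at most $n$ labels. The expected number of long labels stored at time $n$ is thus at most

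$$O(1)+O\big((\rho_0/t)^{m_0}\big)+n\rho_0^{m_0}.$$

With $m_0=\ln n/\ln(1/t)$, this is $O(n^\gamma)$. There are no veteran labels and at most $2N$ direct and short labels. Summing over $n$ and dividing by $N$ proves the theorem. ∎

### E Proof of Theorem 5

Choose $\varepsilon>0$ and an integer $Q$ with $6\varepsilon+2/Q\le\delta$. Let $\theta^*=(\ln2,\ln2,\ln H)$, where $H\ge1$ will be large. The instance has two groups of segments.

- Three *rare* segments each have probability $\varepsilon$. Their features are $\phi_1=(0,0,1)$, $\phi_2=(1,0,1)$ and $\phi_3=(1,1,1)$, so their weights are $H,2H,4H$.
- The remaining probability is shared equally by $Q$ *common* segments. Their features are $k(4,-5,0)$ for $k=1,\dots,Q$, so their weights are $2^{-k}$.

For any defender, an answer is wrong with probability at most $3\varepsilon+(2/Q)\sum_{k\ge1}2^{-k}\le\delta$. This proves part 1.

Multiply $L_\infty$ by $\mathbb E\,w(X)$ and call the result $F(\theta)$. In (6), this replaces $g(y)$ by

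$$G(y)=\mathbb E\frac{w(y)w(X)}{w(y)+w(X)}.$$

A common segment has $G\le1$. The $i$th rare segment has $G\in[\varepsilon H\beta_i,\varepsilon H\beta_i+1]$, where direct calculation gives $(\beta_1,\beta_2,\beta_3)=(59,90,124)/30$. Define

$$\Lambda(\theta_1,\theta_2)=\sum_{i,k=1}^3\beta_i\,\ell\big(\theta^{\mathsf T}(\phi_i-\phi_k)\big).$$

By (1), this convex function has the unique minimizer $\theta^\circ=(\ln\frac{90}{59},\ln\frac{124}{90})$.

Keeping only pairs of rare segments gives $F(\theta)\ge\varepsilon^3H\Lambda(\theta_1,\theta_2)$ for all $\theta$. At $\theta=(\theta^\circ,\ln H)$, with $\varepsilon$ and $Q$ fixed, the contributions to $F$ are:

- $\varepsilon^3H\Lambda(\theta^\circ)+O(1)$ from pairs of rare segments;
- $O(H)\cdot O(1/H)$ from a rare winner and a common loser;
- $O(1+\ln H)$ from pairs with a common winner.

The minimizer $\hat\theta$ of $F$ therefore satisfies $\Lambda(\hat\theta_1,\hat\theta_2)\le\Lambda(\theta^\circ)+O((1+\ln H)/H)$. It follows that $(\hat\theta_1,\hat\theta_2)\to\theta^\circ$ as $H\to\infty$.

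Since $(90/59)^4>5>(124/90)^5$, we can fix $H$ so that $4\hat\theta_1-5\hat\theta_2>0$. The feature differences span $\mathbb R^3$, and every ordered pair has positive weight in $F$. Thus $F$ is strictly convex and coercive. By (6), the linear minimizers of $L_N$ converge to $\hat\theta$, so they satisfy the same strict inequality for large $N$.

The learned reward of the common segments then increases with $k$, while their true reward decreases. Two independent segments are common and distinct with probability at least $1-6\varepsilon-1/Q\ge1-\delta$. ∎

### F Proof of Proposition 2

Suppose $b_n=1$ with $n\ge3$. List the successive roots $c_1,\dots,c_k=d$, starting with the winner of the first comparison. Let $h_1,\dots,h_k$ be their numbers of wins. Each sequence of positive integers with sum $n-2$ arises from exactly two answer strings, one for each value of $b_2$. None of the $h_1$ victims of $c_1$ has won a comparison.

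Store all short labels. If $k\ge2$, also store $n\succ j$ for the latest $(\min(h_1,h_k)-J)_+$ victims of $c_1$. These have $j>J$, so the rule has burn-in $J$.

For each added pattern, $G_\tau$ is the cycle $n\to c_k\to\dots\to c_1\to j\to n$ with $h_i-1$ leaves at $c_i$. Reversing the cycle and exchanging the names $j,n$ gives the graph for $(h_k,\dots,h_1)$ and changes the sign of $D_\tau$. The rule stores equally many labels for a sequence and its reverse. Hence (2) holds, and the rule is consistent.

On constant rewards, the answers are independent fair bits and $\alpha=1/2$. Given $b_n=1$, as $n\to\infty$ the pair $(h_1,h_k)$ converges to two independent geometric variables with $\mathbb P(h\ge i)=2^{-(i-1)}$, and its tails are uniformly geometric. The expected number of added labels at time $n$ therefore tends to

$$\frac12\sum_{i>J}4^{-(i-1)}=\frac23\,4^{-J}.$$

Direct and short labels contribute $3/2$, which proves the claim. ∎
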